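# Optimal Compression of the Impression Types of a Demand-Side Platform

Claude

*Autonomous unpublished manuscript*

## Abstract

A demand-side platform (DSP) plans its bids over a list of impression types that can be far longer than its list of $K$ campaigns. We ask how many types it needs. In the model of Lobos, Grigas, Wen and Lee, we show that a reweighted subset of size nearly linear in $K$ preserves the optimal value simultaneously for all click prices, budgets and budget utilities. The error is a fraction $\varepsilon$ of the value plus a small additive tolerance. The subset is found in nearly linear time, and the auctions may be arbitrary if bids can be randomized.

For first and second price auctions with concave winning probabilities, we determine the worst-case size. It is $\Theta(K\varepsilon^{-2}\log R)$ for small $\varepsilon$, $K\ge\varepsilon^{-2}$ and $R\ge K/\varepsilon$, where $R$ is the cost of the whole supply divided by the tolerance. In contrast, merging types and averaging their click-through rates can require exponentially many clusters.

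## 1 Introduction

A DSP buys impressions in auctions and shows the ads of its clients. In the cost-per-click (CPC) business, it pays for every impression it wins and is paid only for clicks. Lobos, Grigas, Wen and Lee [1] model the resulting planning problem, with arbitrary auction formats and a concave utility for the spending of each campaign. They solve it through a convex dual with one variable per campaign.

Their model takes the list of impression types as given. Their experiments cluster millions of logged impressions into 23 types for four campaigns, and reuse these types while budgets and penalties vary. This raises a question. Is there always a short list of types that answers every planning problem the clients could pose, and how short can it be?

The difficulty is that the important types depend on the problem. A type that is worthless at one click price can supply most of the profit at a slightly higher one, because a reserve price has been crossed. A type that hardly matters to one campaign can matter greatly to a group of campaigns competing for the rest of the supply.

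In this paper we show that a short list exists if types are selected and reweighted. We give a sampling scheme for arbitrary auctions whose output size is within one logarithmic factor of the best possible. For the standard auction families we remove that factor by a nonconstructive argument.

The closest work in advertising concerns abstractions of supply [2, 3] and plans learned from samples [4, 5]. Our requirement, one list for all prices and budgets, is that of sparsification. The usual sensitivity sampling bound [6] multiplies a total sensitivity by a dimension, and is quadratic in $K$ here. Quadratic size is unavoidable for general sums of submodular functions; see [7]. Nearly linear size, with logarithmic losses, is known for hypergraphs [8, 9], sums of seminorms [10], and generalized linear models with controlled growth [11]. These results cover free impressions. They do not cover general auctions, whose profit functions are neither homogeneous nor of controlled growth.

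Linear size was obtained for quadratic forms by Batson, Spielman and Srivastava [12], and recently for $\ell_1$ norms by Reis and Rothvoss [13]. We take the use of two barriers from [12], and the use of volumes with repeated partial coloring from [13]. Our Lemma 6.4 extends the bound of [13] to arbitrary seminorms through a short extremal argument. We have not seen this extension stated elsewhere.

Section 2 recalls the model, and Section 3 defines compression and shows why merging fails. Section 4 gives the sampling scheme. Section 5 states the matching upper and lower bounds and some open directions. All proofs are in Section 6.

## 2 Model Foundations

**Impression types and campaigns.** A *market* has a finite set $\mathcal I$ of impression types and $K$ campaigns. Type $i$ has expected supply $s_i>0$ and click-through rate $\theta_{ik}$ for campaign $k$. The set of targeted pairs is $\mathcal E$, and $\theta_{ik}=0$ outside it.

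**Auctions.** A bid $b\in[0,\bar b_i]$ wins with probability $\rho_i(b)$, and the expected payment on winning is $\beta_i(b)\in[0,b]$. Both functions are nondecreasing. Write $\bar\rho_i=\rho_i(\bar b_i)$ and $\bar\beta_i=\beta_i(\bar b_i)$. The best expected profit from an opportunity worth $z\ge0$ is
$$H_i(z)=\max\Big\{0,\ \sup_b\,(z-\beta_i(b))\rho_i(b)\Big\}.$$
This function is convex, nondecreasing and $\bar\rho_i$-Lipschitz, and
$$\bar\rho_iz-\bar\rho_i\bar\beta_i\le H_i(z)\le\bar\rho_iz.\tag{1}$$

**Client profiles.** A *profile* gives each campaign a CPC price $q_k>0$ and a concave, upper semicontinuous utility $u_k:\mathbb R_+\to[-\infty,\infty)$ of its expected spending, normalized by $u_k(0)=0$. A budget $m_k$ is expressed by $u_k=-\infty$ beyond $m_k$. Up to a constant, the underspending penalty of [1] is $u_k(v)=\tau_kv(m_k-v/2)$ on $[0,m_k]$.

**Additional notation.** Let
$$W=\sum_is_i\bar\rho_i\bar\beta_i,\qquad c_k=\sum_is_i\bar\rho_i\theta_{ik}.$$
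Thus $W$ is the bill for bidding the maximum everywhere, and $c_k$ is the largest number of clicks available to campaign $k$. Campaigns with $c_k=0$ play no role, so we assume $c_k>0$. Throughout, $\varepsilon\in(0,1/2]$ is a relative accuracy, $\delta>0$ is a monetary tolerance, and
$$R=\max\{W/\delta,\ K/\varepsilon\}.$$
All implied constants are absolute.

## 3 Compression Formulation

The DSP chooses bids $b_{ik}$ and allocation probabilities $x_{ik}\ge0$ with $\sum_kx_{ik}\le1$. The problem of [1] is
$$F^*=\sup_{x,b}\ \sum_{(i,k)\in\mathcal E}(q_k\theta_{ik}-\beta_i(b_{ik}))s_ix_{ik}\rho_i(b_{ik})+\sum_ku_k(v_k),$$
where $v_k=\sum_iq_k\theta_{ik}s_ix_{ik}\rho_i(b_{ik})$. For $y\in\mathbb R^K_+$ define
$$f_{ik}(t)=s_iH_i(\theta_{ik}t),\qquad f_i(y)=\max_kf_{ik}(y_k),\qquad\Psi(y)=\sum_if_i(y).$$
The dual function of [1] is then
$$Q(\lambda)=\Psi(y(\lambda))+\sum_kp_k(\lambda_k),$$
where $y_k(\lambda)=q_k[1-\lambda_k]_+$ and $p_k(\lambda_k)=\sup_{v\ge0}\{\lambda_kv+u_k(v)\}$.

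Our guarantees concern $Q^*=\inf_\lambda Q(\lambda)$. It equals $F^*$ under the regularity conditions of [1, Theorem 5.1]. For any continuous landscapes, Fenchel duality identifies it with the optimal value when bids may be randomized.

Given weights $w\in\mathbb R_+^{\mathcal I}$, replace each supply $s_i$ by $w_is_i$. A subscript $w$ refers to this reweighted market.

**Definition 3.1.** The vector $w$ is an $(\varepsilon,\delta)$-*sketch* if
$$|\Psi_w(y)-\Psi(y)|\le\varepsilon(\Psi(y)+\delta)\qquad\text{for all }y\in\mathbb R_+^K.$$
Its *size* is the number of nonzero weights.

A sketch is another instance of the same model, with the same auctions. The definition captures exactly the preservation of optimal values.

**Proposition 3.2.** *The vector $w$ is an $(\varepsilon,\delta)$-sketch if and only if $|Q_w^*-Q^*|\le\varepsilon(Q^*+\delta)$ for every profile. In that case, every minimizer $\hat\lambda$ of $Q_w$ satisfies $Q(\hat\lambda)\le Q^*+4\varepsilon(Q^*+\delta)$.*

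The usual alternative is *merging*: partition the types into clusters, add their supplies, and average their click-through rates. This cannot give a short list in general.

**Proposition 3.3.** *Fix $K\ge2$ and any auction with $\bar\rho>0$. There is a market using only this auction with the following property. Every merging into at most $e^{K/32}$ clusters loses at least $1/6$ of the optimal profit for some budgets.*

## 4 A Two-Phase Sampling Scheme

The first phase scores the types. Campaigns take turns raising their value for a click, and each turn adds about the same amount to $\Psi$. This amount doubles from one round to the next. The score of a type is its contribution to these increments, measured relative to their sizes. The procedure resembles the eating rule of Bogomolnaia and Moulin [14]. The second phase samples types according to their scores.

Set
$$T=44R\delta/\varepsilon,\qquad\eta=\varepsilon/308,\qquad t_j=2^j\delta/K.$$
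Let $J$ be the least integer with $t_J>T$, so that $J=O(\log R)$. Let $M=3\eta^{-2}\ln(200K^2(J+1)/\eta)$.

> **Algorithm 1: Computing a sketch**
>
> **Phase 1: Scoring.** Start from $y=y^{-1}=0$. For $j=0,\dots,J$:
> 1. For $k=1,\dots,K$ in turn, raise $y_k$ until $\Psi(y)$ has increased by an amount in $[t_j,2t_j]$.
> 2. Record the resulting vector as $y^j$.
>
> **Phase 2: Sampling.** For each type $i$, set
> $$\pi_i=\min\Big\{1,\ M\sum_{j=0}^J\frac{f_i(y^j)-f_i(y^{j-1})}{t_j}\Big\}.$$
> Independently, let $w_i=1/\pi_i$ with probability $\pi_i$, and $w_i=0$ otherwise.
>
> **Output:** $w$.

**Theorem 4.1.** *For every market, with probability at least $2/3$, Algorithm 1 returns an $(\varepsilon,\delta)$-sketch of size*
$$O\Big(\frac{K\log R}{\varepsilon^2}\,\log\frac{K\log R}{\varepsilon}\Big).$$
*It uses $O(|\mathcal E|\log^2R)$ arithmetic operations and evaluations of the functions $H_i$.*

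The theorem needs no regularity. It allows reserve prices, atoms in the competing bids, and a different auction format for each type. Evaluating $H_i$ is the one-dimensional bid optimization already used in [1].

## 5 Optimal Size Results

The second logarithm in Theorem 4.1 comes from a union bound. It can be removed when the auctions satisfy a growth condition.

**Theorem 5.1.** *Suppose that, for some $\kappa\ge1$, every function $H_i(z)/z^\kappa$ is nonincreasing on $z>0$.*

1. *There is an $(\varepsilon,\delta)$-sketch of size $O(\kappa K\varepsilon^{-2}\log R)$.*
2. *Fix the CPC prices and a number $\Lambda\ge0$. There is a reweighting of size $O(\kappa K\varepsilon^{-2}\log((1+\Lambda)/\varepsilon))$ such that $|Q_w^*-Q^*|\le\varepsilon Q^*$ for all utilities satisfying $0\le u_k(v)\le\Lambda v$ wherever they are finite.*
3. *If $W=0$, there is a reweighting of size $O(K\varepsilon^{-2})$ such that $|\Psi_w-\Psi|\le\varepsilon\Psi$ everywhere.*

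For constant $\kappa$, the first bound is tight in all three parameters together.

**Theorem 5.2.** *Let $K\ge2$, $\varepsilon\le10^{-5}$ and $R\ge K/\varepsilon$. There is a market with $W\le R$ in which every $(\varepsilon,1)$-sketch has size*
$$\Omega\big(K\min\{K,\varepsilon^{-2}\}\log R\big).$$
*Each auction has one uniformly distributed competing bid, so $\kappa=2$. The auctions may be all first price or all second price.*

**Applications of Theorem 5.1**

1. Suppose $\rho_i(b)/b^n$ is nonincreasing and the auction is second price, first price, or scaled first price. Then the condition holds with $\kappa=n+1$ (Section 6.4). This covers $n$ independent uniform competitors.
2. Every concave winning probability therefore gives $\kappa=2$. This includes the landscapes $b/(c+b)$ and $1-e^{-cb}$ considered in [1]. Formats and parameters may differ between types.
3. Part 2 covers all hard budgets, however small, and all underspending penalties with $\tau_km_k\le\Lambda$. The experiments of [1] vary the problem within this family, with $\Lambda=2.1$. The size does not depend on the supplies or prices.
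4. Part 3 gives a linear-size sketch for the fractional AdWords problem, valid for all budgets. The bounds that follow from [8, 9, 10] are larger by at least a factor $\log K$.

Three questions remain open. First, Theorem 5.1 is an existence result, and we do not know a polynomial-time construction of that size. Second, for arbitrary auctions a logarithmic gap remains between Theorems 4.1 and 5.2. Third, a sketch gives optimal values and near-optimal dual solutions, but it assigns no allocation probabilities to the discarded types. It would be useful to recover those without returning to the full market.

## 6 Proofs of the Propositions and Theorems

We first show that a bounded set of vectors $y$ suffices. Let
$$L(y)=\sum_is_i\bar\rho_i\max_k\theta_{ik}y_k.$$
This function is positively homogeneous, and $L(y)\ge c_ky_k$. By (1),
$$0\le L-\Psi\le W,\qquad0\le L_w-\Psi_w\le W_w.\tag{2}$$
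Also, $\Psi$ is $c_k$-Lipschitz in $y_k$. Recall that $T=44R\delta/\varepsilon$.

**Lemma 6.1.** *Suppose $W_w\le10W$, and $|\Psi_w(y)-\Psi(y)|\le\frac{\varepsilon}{44}(\Psi(y)+\delta)$ whenever $L(y)\le T$. Then $w$ is an $(\varepsilon,\delta)$-sketch.*

*Proof.* Put $\alpha=\varepsilon/44$, so that $W\le\alpha T$ and $\delta\le T$. When $L(y)=T$, (2) gives
$$|L_w(y)-L(y)|\le\alpha(T+\delta)+10\alpha T\le12\alpha T.$$
By homogeneity, $|L_w-L|\le12\alpha L$ whenever $L\ge T$. At such points $\Psi\ge L/2$, so (2) gives $|\Psi_w-\Psi|\le22\alpha L\le\varepsilon\Psi$. ∎

### 6.1 Proof of Proposition 3.2

Since $p_k\ge u_k(0)=0$, a sketch satisfies
$$(1-\varepsilon)Q-\varepsilon\delta\le Q_w\le(1+\varepsilon)Q+\varepsilon\delta$$
pointwise. Taking infima gives the bound on values. Moreover,
$$Q(\hat\lambda)\le\frac{(1+\varepsilon)Q^*+2\varepsilon\delta}{1-\varepsilon}\le Q^*+4\varepsilon(Q^*+\delta).$$

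Conversely, if all utilities vanish identically, then $Q^*=\Psi(q)$ and $Q^*_w=\Psi_w(q)$. This gives the sketch inequality at every strictly positive $y$, and continuity gives it everywhere. ∎

### 6.2 Proof of Proposition 3.3

Take one type of supply $2^{-K}$ for each vector $\theta\in\{0,1\}^K$, targeted by all campaigns. Consider a merging into $n$ clusters. Let $\theta$ be uniformly random, let $P$ be its cluster, and put $\bar\theta=\mathbb E[\theta\mid P]$. Write $I$ for mutual information. Independence of the coordinates and Pinsker's inequality give
$$\ln n\ge I(\theta;P)\ge\sum_kI(\theta_k;P)\ge2\sum_k\mathbb E(\bar\theta_k-\tfrac12)^2.$$
If $\ln n\le K/32$, the average over $k$ of $\mathbb E|\bar\theta_k-\frac12|$ is at most $1/8$. For the two campaigns $k,l$ with the smallest such values,
$$\mathbb E\max\{\bar\theta_k,\bar\theta_l\}=\tfrac12+\tfrac12\mathbb E|\bar\theta_k-\bar\theta_l|\le\tfrac58.$$

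Choose a common CPC price $q$ with $H(q)>0$. Give these two campaigns nonbinding budgets and the others zero budget. The original optimal profit is $\frac34H(q)$. By convexity, $H(qt)\le tH(q)$ for $t\in[0,1]$. The merged optimal profit is therefore at most $\frac58H(q)$. ∎

### 6.3 Proof of Theorem 4.1

We write $\Psi$ as the measure of a union of sets, split it into layers, and bound the sampling error in each layer.

**Layers.** Let $\mu$ be counting measure times Lebesgue measure on $\mathcal I\times\mathbb R_+$. Define
$$A_k(t)=\{(i,h):0\le h<f_{ik}(t)\},\qquad A(y)=\bigcup_kA_k(y_k).$$
The sets $A_k(t)$ increase with $t$, and $\Psi(y)=\mu(A(y))$.

Let $E_{kj}$ be the set added to $A(y)$ during the turn of campaign $k$ in round $j$. These sets are disjoint, $E_{kj}\subseteq A_k(y^j_k)$, and $\mu(E_{kj})\in[t_j,2t_j]$. The layer $\Omega_j=A(y^j)\setminus A(y^{j-1})$ has measure at most $2Kt_j$.

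If $y_k\ge y_k^J$ for some $k$, then $\Psi(y)\ge\mu(E_{kJ})>T$. Hence $L(y)\le T$ implies $y\le y^J$, and we consider only $y\le y^J$ from now on.

Let $g_{ij}(y)$ be the measure of the part of $A(y)\cap\Omega_j$ belonging to type $i$. Put $G_j=\sum_ig_{ij}$ and $G_j^w=\sum_iw_ig_{ij}$. Then $\Psi=\sum_jG_j$ and $\Psi_w=\sum_jG_j^w$.

Only campaigns in $S_j(y)=\{k:y_k>y_k^{j-1}\}$ contribute to layer $j$. If $j\ge1$ and $k\in S_j(y)$, then $E_{k,j-1}\subseteq A(y)$. Disjointness gives the key inequality
$$\sum_{j=0}^J|S_j(y)|\,t_j\le Kt_0+2\sum_{j\ge1}\sum_{k\in S_j(y)}\mu(E_{k,j-1})\le\delta+2\Psi(y).\tag{3}$$

**Concentration in a layer.** For each $k$ and $j$, the function $t\mapsto\mu(A_k(t)\cap\Omega_j)$ is continuous, nondecreasing and at most $2Kt_j$. Choose a grid in $[0,y_k^J]$, containing both endpoints, such that the function increases by at most $\eta t_j$ between consecutive points. At most $4K/\eta$ points are needed.

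Fix $j$ and a set $S$ of $s\ge1$ campaigns. Fix a vector $y$ with grid values on $S$ and zeros elsewhere. The variables $(w_i-1)g_{ij}(y)$ are independent with mean zero, and they vanish if $\pi_i\in\{0,1\}$. For the other types,
$$g_{ij}(y)\le f_i(y^j)-f_i(y^{j-1})\le\pi_it_j/M.$$
So each variable is at most $t_j/M$ in absolute value, and their total variance is at most $G_j(y)t_j/M$. By Bernstein's inequality,
$$|G_j^w(y)-G_j(y)|\le\eta\,(G_j(y)+st_j)\tag{4}$$
fails with probability at most $2e^{-\eta^2Ms/3}$.

For given $j$ and $s$ there are at most $(4K^2/\eta)^s$ choices of $S$ and $y$. The probability that any instance of (4) fails is thus at most
$$2(J+1)\sum_{s\ge1}\big(50(J+1)\big)^{-s}<0.1.$$

**Summing the layers.** Suppose all instances of (4) hold. Take any $y\le y^J$ and any $j$ with $s=|S_j(y)|\ge1$. Round the coordinates in $S_j(y)$ down and up to the grid, and set the others to zero. This gives vectors $y^-$ and $y^+$ with
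$$g_{ij}(y^-)\le g_{ij}(y)\le g_{ij}(y^+),\qquad G_j(y^+)-G_j(y^-)\le\eta st_j.$$
Applying (4) at $y^-$ and $y^+$ yields
$$|G_j^w(y)-G_j(y)|\le\eta G_j(y)+3\eta|S_j(y)|t_j.$$
This is also true when $S_j(y)$ is empty, as both sides vanish. Summing over $j$ and using (3),
$$|\Psi_w(y)-\Psi(y)|\le7\eta(\Psi(y)+\delta)=\tfrac{\varepsilon}{44}(\Psi(y)+\delta).$$

We have $\mathbb EW_w\le W$, and the expected size is $\sum_i\pi_i\le2MK(J+1)$. By Markov's inequality, each quantity exceeds ten times its bound with probability at most $0.1$. Lemma 6.1 now gives a sketch of the stated size with probability at least $0.7$.

**Running time.** During round $j$ all target values of $\Psi$ are at most $4Kt_j$. Since $\Psi(y)\ge c_ky_k-W$, the acceptable values of $y_k$ lie in $[0,(W+4Kt_j)/c_k]$. By the Lipschitz bound, they form an interval of length at least $t_j/c_k$. Bisection finds one in $O(\log R)$ steps. If the current values $f_i(y)$ are stored, each step touches only the edges of campaign $k$. There are $O(\log R)$ rounds, which gives the stated time. ∎

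### 6.4 Proof of Theorem 5.1

We prove a linear-size bound for sums of seminorms (Lemmas 6.2–6.4). We then represent the functions $f_i$ exactly by seminorms (Lemma 6.5).

We use the following standard facts about mixed volumes [15, Section 5.1]. For nonempty compact convex sets $B,Z\subset\mathbb R^d$, the volume of $B+tZ$ is a polynomial in $t\ge0$ with nonnegative coefficients. Its linear coefficient $D(B,Z)$ is continuous in $B$, and is Minkowski additive and positively homogeneous in $Z$. If $B$ is a full-dimensional polytope with facets $F$ and outer unit normals $\nu_F$, then
$$D(B,Z)=\sum_F\operatorname{vol}_{d-1}(F)\max_{\zeta\in Z}\langle\zeta,\nu_F\rangle.$$

The next inequality is classical (see [16]). We include its proof.

**Lemma 6.2.** *If $B$ has nonempty interior and $0\in Z$, then*
$$\operatorname{vol}\{v:v+Z\subseteq B\}\ge\operatorname{vol}B-D(B,Z).$$

*Proof.* First let $B$ be a polytope, and let $\zeta_F\in Z$ maximize $\langle\cdot,\nu_F\rangle$. Suppose $v\in B$ but $v+Z\not\subseteq B$. Take the largest $t\in[0,1)$ with $v+tZ\subseteq B$. Some facet inequality is then tight, so $v+t\zeta_F\in F$ for some $F$. Thus $v$ lies in one of the prisms $F-[0,1]\zeta_F$, whose volumes add up to $D(B,Z)$. For general $B$, approximate from inside by polytopes. ∎

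**Lemma 6.3.** *Let $N_1,\dots,N_m$ be seminorms on $\mathbb R^d$, with sum $N$. There is $\chi\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that*
$$\Big|\sum_i\chi_iN_i(\xi)\Big|\le10\sqrt{d/m}\;N(\xi)\qquad\text{for all }\xi.$$

*Proof.* The case $N=0$ is trivial. Otherwise, pass to the quotient by the kernel of $N$, so that $N$ is a norm. For $z\in\mathbb R^m$ let
$$B(z)=\Big\{v:\langle v,\xi\rangle\le\sum_iz_iN_i(\xi)\text{ for all }\xi\Big\},\qquad V(z)=\operatorname{vol}B(z).$$
The set $B(z)$ is compact, convex and symmetric, and may be empty. If $V(z)>0$, it contains the origin, so $\sum_iz_iN_i\ge0$. The function $V$ is upper semicontinuous, because it is monotone and $B(z+t\mathbf1)$ decreases to $B(z)$ as $t\downarrow0$.

Let $Z_i$ be the compact convex set with support function $N_i$. When $V(z)>0$, put $a_i(z)=D(B(z),Z_i)/V(z)\ge0$. For $t\ge0$ we have
$$B(z+te_i)\supseteq B(z)+tZ_i,\qquad B(z+t\mathbf1)\supseteq B(z)+t\sum_iZ_i,$$
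$$B(z-te_i)=\{v:v+tZ_i\subseteq B(z)\}.$$
The mixed volume facts and Lemma 6.2 therefore give
$$V(z+te_i)\ge V(z)\,(1+ta_i(z))\qquad(t\in\mathbb R),\tag{5}$$
$$V(z+t\mathbf1)\ge V(z)\Big(1+t\sum_ia_i(z)\Big)\qquad(t\ge0).\tag{6}$$

Set $r_0=2\sqrt{d/m}$, and maximize
$$\Phi(\chi,r)=V(r\mathbf1+\chi)\,V(r\mathbf1-\chi)\,\exp\Big(\frac{2d}{m}\|\chi\|_2^2-\frac{2dr}{r_0}\Big)$$
over $\chi\in[-1,1]^m$ and $r\ge0$. Whenever $\Phi>0$ we have $|\sum_i\chi_iN_i|\le rN$, so both volumes are at most $(2r)^dV(\mathbf1)$. Consequently
$$\Phi(\chi,r)\le(2r)^{2d}\,V(\mathbf1)^2\,e^{2d-2dr/r_0}.$$
This bound tends to zero as $r\to\infty$, and $\Phi$ is upper semicontinuous, so a maximizer $(\chi,r)$ exists. Its value is at least
$$\Phi(0,r_0)=r_0^{2d}\,V(\mathbf1)^2\,e^{-2d}>0.$$
Comparing the last two displays gives $r/r_0\le2+\ln(2r/r_0)$, and hence $r\le5r_0$. This proves the required inequality.

It remains to count the coordinates with $|\chi_i|<1$. Write $a_i^\pm=a_i(r\mathbf1\pm\chi)$. Increasing $r$ cannot increase $\Phi$, so (6) implies
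$$\sum_i(a_i^++a_i^-)\le2d/r_0.$$
If $|\chi_i|<1$, we can move $\chi_i$ in both directions. By (5), the function
$$\ln(1+ta_i^+)+\ln(1-ta_i^-)+\frac{2d}{m}(2\chi_it+t^2)$$
is nonpositive near $t=0$, where it vanishes. Its second derivative at zero is thus nonpositive. This gives $(a_i^+)^2+(a_i^-)^2\ge4d/m=r_0^2$, and so $a_i^++a_i^-\ge r_0$. At most $2d/r_0^2=m/2$ coordinates can have this property. ∎

**Lemma 6.4.** *For finitely many seminorms $N_i$ on $\mathbb R^d$ and any $\alpha\in(0,1]$, there is $w\ge0$ with $O(d/\alpha^2)$ nonzero entries such that $|\sum_iw_iN_i-\sum_iN_i|\le\alpha\sum_iN_i$.*

*Proof.* Start with $w=\mathbf1$, and put $m_*=150^2d/\alpha^2$. While the support has size $m>m_*$, apply Lemma 6.3 to the seminorms $w_iN_i$ on the support. After changing the sign of $\chi$ if necessary, at least $m/4$ of its coordinates equal $-1$. Replace $w_i$ by $(1+\chi_i)w_i$.

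Each step leaves at most $3/4$ of the support. The relative errors of the steps therefore add up to at most
$$\frac{10\sqrt{d/m_*}}{1-\sqrt{3/4}}\le\frac\alpha2.$$
The final sum lies between $1-\alpha/2$ and $e^{\alpha/2}\le1+\alpha$ times the original one. ∎

**Lemma 6.5.** *Assume the growth condition of Theorem 5.1. Let $\alpha\in(0,1]$, $\Gamma\ge2$ and $\ell_1,\dots,\ell_K>0$. There is a reweighting of size $O(\kappa K\alpha^{-2}\log\Gamma)$ such that $W_w\le2W$ and*
$$|\Psi_w(y)-\Psi(y)|\le\alpha\Psi(y)\quad\text{whenever }y_k\in\{0\}\cup[\ell_k,\Gamma\ell_k]\text{ for all }k.$$

*Proof.* Cover each interval $[\ell_k,\Gamma\ell_k]$ by $O(\kappa\log\Gamma)$ blocks of the form $[a,a(1+1/\kappa)]$. For a type $i$ and a block $(k,a)$, put
$$g(t)=f_{ik}\big(a(1+t/\kappa)\big),\qquad0\le t\le1.$$
This function is nonnegative, convex and nondecreasing. The ratio $g(t)/t$ is nonincreasing on $(0,1]$, because it is the product of the two nonnegative nonincreasing functions
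$$\frac{g(t)}{(1+t/\kappa)^\kappa}\qquad\text{and}\qquad\frac{(1+t/\kappa)^\kappa}{t}.$$

Define $n_{ika}(0,0)=0$ and otherwise
$$n_{ika}(\xi_1,\xi_2)=(|\xi_1|+|\xi_2|)\;g\Big(\frac{|\xi_2|}{|\xi_1|+|\xi_2|}\Big).$$
On the nonnegative quadrant this is a perspective of $g$, so it is convex and positively homogeneous there. It is nondecreasing in $\xi_2$ because $g$ is nondecreasing. It is nondecreasing in $\xi_1$ because $g(t)/t$ is nonincreasing. Hence $n_{ika}$ is a seminorm on $\mathbb R^2$.

Introduce one vector $\xi_{ka}\in\mathbb R^2$ per block and one further scalar $\xi_0$. The functions
$$N_i(\xi)=\max\Big\{s_i\bar\rho_i\bar\beta_i|\xi_0|,\ \max_{k,a}n_{ika}(\xi_{ka})\Big\}$$
are seminorms in dimension $O(\kappa K\log\Gamma)$. Apply Lemma 6.4 to them.

Taking $\xi_0=1$ and all other variables zero gives $W_w\le2W$. Given $y$ as in the statement, write each nonzero $y_k$ as $a(1+t/\kappa)$ for one of its blocks, and set $\xi_{ka}=(1-t,t)$. Set all remaining variables to zero. Then $N_i(\xi)=f_i(y)$ for every $i$, which proves the lemma. ∎

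**Proof of part 1.** Apply Lemma 6.5 with
$$\alpha=\frac{\varepsilon}{88},\qquad\ell_k=\frac{\alpha\delta}{Kc_k},\qquad\Gamma=\frac{KT}{\alpha\delta}=O(R^3).$$
If $L(y)\le T$, then $y_k\le T/c_k=\Gamma\ell_k$. Replace the coordinates below $\ell_k$ by $0$ to obtain $y^-$, and by $\ell_k$ to obtain $y^+$. The lemma applies at both points, and
$$\Psi(y^+)-\Psi(y^-)\le\sum_kc_k\ell_k=\alpha\delta.$$
Monotonicity gives $|\Psi_w(y)-\Psi(y)|\le2\alpha(\Psi(y)+\delta)$. Lemma 6.1 completes the proof.

**Proof of part 2.** Put $\alpha=\varepsilon/3$ and $\mathcal L=(\{1\}\cup[-\Lambda,1-\alpha])^K$. We can move any $\lambda$ into $\mathcal L$ as follows.

- If $\lambda_k<-\Lambda$, raise it to $-\Lambda$. The term $p_k$ stays zero.
- If $\lambda_k>1$, lower it to $1$. The term $p_k$ does not increase.
- If $1-\alpha<\lambda_k<1$, raise it to $1$. Since $u_k\ge0$ where it is finite, $(1-\alpha)p_k(1)\le p_k(\lambda_k)$.

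None of these changes increases $y(\lambda)$. Hence $Q^*\le\inf_{\mathcal L}Q\le Q^*/(1-\alpha)$, and the same holds in every reweighted market.

Lemma 6.5, with $\ell_k=\alpha q_k$ and $\Gamma=(1+\Lambda)/\alpha$, gives $(1-\alpha)Q\le Q_w\le(1+\alpha)Q$ on $\mathcal L$. Therefore
$$(1-\alpha)^2Q^*\le Q_w^*\le\frac{1+\alpha}{1-\alpha}Q^*,$$
which implies the claim.

**Proof of part 3.** When $W=0$, (1) gives $H_i(z)=\bar\rho_iz$. Apply Lemma 6.4 to the seminorms $s_i\bar\rho_i\max_k\theta_{ik}|y_k|$ on $\mathbb R^K$. ∎

**Verification of Application 1.** We need $H(tz)\ge t^{n+1}H(z)$ for $t\in(0,1]$. In a first price auction, scaled or not, replace a profitable bid $b$ at value $z$ by the bid $tb$ at value $tz$. The margin is multiplied by $t$, and the winning probability by at least $t^n$. In a second price auction, $H(z)=\int_0^z\rho(\min\{b,\bar b\})\,db$, and a change of variables gives the inequality.

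### 6.5 Proof of Theorem 5.2

**The market.** Let $n=\lfloor K/2\rfloor$, and choose disjoint sets $X_0,Y_0$ of $n$ campaigns each. If $K$ is odd, let the last campaign duplicate another; its coordinate will always be zero.

For each level $j=1,\dots,\lfloor\log_8R\rfloor$ and each pair $(k,l)\in X_0\times Y_0$, create a type of supply $2^j/n^2$. Its click-through rate is $1$ for $k$ and $l$, and $0$ for the other campaigns in $X_0\cup Y_0$. It is sold by second price against a uniform bid on $[0,4^j]$, with maximum bid $4^j$. Then
$$H_j(z)=\begin{cases}z^2/(2\cdot4^j),&z\le4^j,\\ z-4^j/2,&z\ge4^j,\end{cases}\qquad W=\sum_j8^j/2\le R.$$
A first price auction on the range $[0,4^j/2]$ gives the same $H_j$ and $W$.

**Isolating a level.** Let $w$ be an $(\varepsilon,1)$-sketch. For $S\subseteq X_0\cup Y_0$, let $\Delta_j(S)$ be the sum of $w_{jkl}-1$ over the pairs $(k,l)$ that meet $S$. Then
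$$\Psi_w(z\mathbf1_S)-\Psi(z\mathbf1_S)=n^{-2}\sum_h2^hH_h(z)\Delta_h(S).\tag{7}$$
Fix $j$. For $z\le2\cdot4^j$, the levels $h\le j$ contribute at most $4\cdot8^j$ to $\Psi(z\mathbf1_S)$. The higher levels contribute at most $2\cdot8^j$. So (7) is at most $7\varepsilon8^j$ in absolute value.

Take the third difference of (7) at the points $z=4^j\cdot(\frac12,1,\frac32,2)$. On this range $H_h$ is affine for $h<j$ and quadratic for $h>j$, so those levels vanish. The third difference of $H_j$ is $-4^j/8$. The absolute values of the coefficients of a third difference add up to $8$, so
$$|\Delta_j(S)|\le448\,\varepsilon n^2.$$

**Counting the types in a level.** Let $U$ be the matrix $(w_{jkl}-1)_{k,l}$. Its sum over a rectangle $X\times Y$ equals $\Delta_j(X)+\Delta_j(Y)-\Delta_j(X\cup Y)$. Splitting into four rectangles gives, for every sign vector $\sigma$,
$$\|U\sigma\|_1\le\gamma n^2,\qquad\text{where }\gamma=5376\,\varepsilon\le\tfrac18.$$

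Taking $\sigma=\mathbf1$ shows that at most $n/4$ rows have $\sum_lw_{jkl}<n/2$. Averaging over random signs and using Khintchine's inequality gives $\sum_k\|U_k\|_2\le\sqrt2\,\gamma n^2$. So at most $n/4$ rows have $\|U_k\|_2>4\sqrt2\,\gamma n$.

At least $n/2$ rows remain. Consider one of them, with $d_k$ nonzero weights. If $d_k\le n/4$, then Cauchy–Schwarz gives
$$\frac n4\le\sum_{l:\,w_{jkl}>0}(w_{jkl}-1)\le\sqrt{d_k}\cdot4\sqrt2\,\gamma n.$$
Thus $d_k\ge\min\{n/4,\ 1/(512\gamma^2)\}$ in each remaining row. Every level therefore retains $\Omega(K\min\{K,\varepsilon^{-2}\})$ types, and there are $\Omega(\log R)$ levels. ∎
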